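# Size-Independent Nondegeneracy from Exact Penalty: Small Perturbations of Strongly Convex and of Locally Coupled Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

Classical genericity theorems make the solutions of an inequality-constrained problem nondegenerate by a small perturbation. They do not control the constants as the problem grows. We obtain constants which depend on the size of the problem only through a bound on its exact penalty coefficient.

For a strongly convex problem in a Banach space, with differentiable convex constraints and a common penalty coefficient on a cube of right-hand sides, it suffices to move the right-hand side inside this cube. The resulting bound for the linear independence of the active gradients is optimal up to a constant factor.

We also treat nonconvex problems with exact penalty whose terms have bounded first and second derivatives and are locally coupled on a network with growth exponent $d$. Here we perturb the right-hand side and add to the objective a term which is small in $C^{1,\alpha}$, where $0<\alpha<1$ and $\alpha(d-1)\le 1$. The global solution becomes uniformly nondegenerate, and the exact penalty becomes uniformly stable under local Lipschitz perturbations of all the data. On the lattice $\mathbb Z^d$, $d\ge3$, the nondegeneracy assertion fails for every $\alpha\in(1/(d-1),1]$.

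*Keywords:* Approximate solution, exact penalty, linear independence constraint qualification, large-scale problem, stability

*Mathematics Subject Classification:* 49M30, 90C06, 90C30, 90C31

## 1. Introduction

Consider the problem

$$P(f,c)\qquad f(x)\to\min\quad\text{subject to } g_i(x)\le c_i,\quad i\in I,$$

where $x$ belongs to a Banach space and $I$ is a finite set. Its penalized version is

$$f(x)+\Lambda\sum_{i\in I}\max\{g_i(x)-c_i,0\}\to\min .$$

For background on exact penalization see [2]. Zaslavski [14, 15] studied the *generalized exact penalty property*: approximate solutions of the penalized problem lie near approximate solutions of $P(f,c)$. In [15] he proved that, for convex constraints with a Slater point, one coefficient serves all nearby problems. Nonconvex perturbations of the constraints are admitted there when there is only one constraint. The coefficient and the size of the neighborhood depend on the problem.

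For general nonconvex problems the usual source of stability is nondegeneracy of the solution. This means linear independence of the active gradients, strict complementarity and a second-order condition. Spingarn and Rockafellar [13] proved that sufficiently smooth finite-dimensional problems have these properties after almost every linear perturbation of $f$ and perturbation of $c$. See [1, 6] for semialgebraic counterparts. These theorems give no lower bound for the degree of nondegeneracy. Quantitative results for random perturbations, such as those of [7] for condition numbers of linear programs, depend on the dimensions.

Large problems call for more. For example, Shin, Anitescu and Zavala [12] prove that sensitivity in a graph-structured problem decays exponentially, at a rate independent of the size of the graph. They assume that linear independence and the second-order conditions hold with constants independent of the size. They point out that this is hard to verify, and they give sufficient conditions of block type.

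This leads to the question studied here. *Can every constraint and every term of the objective be changed by at most $\epsilon$ so that the solution becomes nondegenerate, and the exact penalty stable, with constants independent of the size of the problem?* An almost-everywhere argument cannot answer it, because the suitable right-hand sides may have exponentially small relative volume (Example 2.3). We prove three results.

1. Let $f$ be $m$-strongly convex, and let the $g_i$ be convex and differentiable, with gradients bounded on a sublevel set of $f$. Suppose that $\Lambda$ is an exact penalty coefficient on a cube of right-hand sides with side $\epsilon$. Then at some point of the cube the modulus of linear independence of the active gradients is at least $(m\epsilon/8\Lambda)^{1/2}$, and strict complementarity holds with explicit margins (Theorem 2.1). No sparsity is assumed.

2. Let the problem be nonconvex, with uniformly $C^2$ terms which are locally coupled on a network whose balls of radius $r$ have $O(r^d)$ points. Suppose that it has a solution and an exact penalty coefficient $\Lambda$. Then the answer is positive with a $C^{1,\alpha}$-small perturbation of the objective, whenever $0<\alpha<1$ and $\alpha(d-1)\le1$ (Theorem 4.1). No constraint qualification is assumed. In particular, the perturbed problem has the type of stability studied in [15], for any number of nonconvex constraints, with a coefficient and a radius independent of that number.

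3. For integers $d\ge3$ the exponent $1/(d-1)$ cannot be increased (Theorem 4.4). Thus, without convexity, the perturbations used in [13] do not give size-independent nondegeneracy. Neither do perturbations of the objective which are small in $C^2$.

The perturbations in the first two results are selected by auxiliary variational problems for the Lagrange multipliers. The second-order condition for a concave penalty is known in sparse estimation to force independence of the selected vectors [3, 16], and we borrow this idea. Our weighted estimates are in the tradition of Combes and Thomas [4] and of Demko, Moss and Smith [5]. The restriction on $\alpha$ comes from the fact that $\mathbb Z^d$ is $q$-parabolic exactly when $q\ge d$ [11], with $q=1+1/\alpha$.

In the nonconvex case there are two further difficulties. The perturbation must be small at every site, and the solution must remain a global one when many constraints are made inactive.

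All our results concern inequality constraints. They assert that a suitable perturbation exists and do not provide an efficient method for finding it.

## 2. Preliminaries and the main result for convex problems

Put $t_+=\max\{t,0\}$. The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm of a finite vector, and $e_i$ is the $i$th coordinate vector. Let $v(c)$ be the optimal value of $P(f,c)$. We say that $\Lambda$ is *exact* for $P(f,c)$ if

$$\inf_x\Big\{f(x)+\Lambda\sum_{i\in I}(g_i(x)-c_i)_+\Big\}=v(c).$$

For $\epsilon>0$ set

$$Q(c,\epsilon)=\{b\in\mathbb R^I:\ c_i\le b_i\le c_i+\epsilon\ \text{ for all } i\in I\}.$$

In Sections 2 and 3, $X$ is a Banach space, $m,L>0$, and the following assumptions hold.

(A1) The function $f:X\to\mathbb R\cup\{\infty\}$ is lower semicontinuous, and for all $x,y\in X$ and $t\in(0,1)$,
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)-\tfrac m2t(1-t)\|x-y\|^2 .$$

(A2) The functions $g_i:X\to\mathbb R$ are convex and Fréchet differentiable.

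(A3) We have $v(c)<\infty$, and $\|g_i'(x)\|\le L$ for all $i\in I$ whenever $f(x)\le v(c)$.

**Theorem 2.1.** *Assume (A1)–(A3). Let $\epsilon,\Lambda>0$, and let $\Lambda$ be exact for $P(f,b)$ for every $b\in Q(c,\epsilon)$. Then there is $b\in Q(c,\epsilon)$ such that $P(f,b)$ has a unique solution $\bar x$, and its active set $J=\{i: g_i(\bar x)=b_i\}$ satisfies*

$$\Big\|\sum_{i\in J}\mu_ig_i'(\bar x)\Big\|^2\ge\frac{m\epsilon}{8\Lambda}\sum_{i\in J}\mu_i^2\quad\text{for all }\mu\in\mathbb R^J. \tag{1}$$

*Moreover, $g_i(\bar x)\le b_i-\epsilon/4$ for $i\notin J$, and there are multipliers $\lambda_i\in[m\epsilon/(4L^2),\Lambda]$, $i\in J$, such that*

$$f(x)+\sum_{i\in J}\lambda_i(g_i(x)-b_i)\ge f(\bar x)+\frac m2\|x-\bar x\|^2\quad\text{for all }x\in X. \tag{2}$$

The exactness hypothesis can always be met by relaxing the constraints first.

**Corollary 2.2.** *Assume (A1)–(A3), and let $\epsilon>0$ and $D>v(c)-\inf f$. Then for some $b\in Q(c,\epsilon)$ the conclusions of Theorem 2.1 hold with $\epsilon/2$ in place of $\epsilon$ and with $\Lambda=2D/\epsilon$. In particular, the constant in (1) is $m\epsilon^2/(32D)$.*

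*Proof.* Choose $x^*$ feasible for $P(f,c)$ with $f(x^*)\le\inf f+D$. Suppose that $b_i\ge c_i+\epsilon/2$ for all $i$ and that $f(x)<\infty$. Put $r=\max_i(g_i(x)-b_i)_+$ and $t=r/(r+\epsilon/2)$.

The point $y=(1-t)x+tx^*$ is feasible for $P(f,b)$, and $f(y)\le f(x)+2Dr/\epsilon$. Hence $2D/\epsilon$ is exact for $P(f,b)$. Apply Theorem 2.1 to the cube $\prod_i[c_i+\epsilon/2,c_i+\epsilon]$. $\square$

**Example 2.3.** Let $m\epsilon\le\Lambda/2$, $\theta\in(0,1]$ and $s=(\theta m\epsilon/\Lambda)^{1/2}$. On the Euclidean plane take

$$f(x)=\tfrac m2\|x\|_2^2-\Lambda x_1,\qquad g_\pm(x)=x_1\pm sx_2,\qquad c=0 .$$

The optimality conditions include

$$\lambda_++\lambda_-=\Lambda-mx_1,\qquad s(\lambda_+-\lambda_-)=-mx_2 .$$

For $b\ge0$ the solution has $x_1\ge0$. Hence $\lambda_\pm\le\Lambda$, and $\Lambda$ is exact on $Q(0,\epsilon)$.

Let $b\in Q(0,\epsilon)$ and $|b_+-b_-|\le\theta\epsilon$. At the point where both constraints are active, the equations above give

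$$|\lambda_+-\lambda_-|\le\Lambda/2\le\lambda_++\lambda_- .$$

So this point is the solution. Taking $\mu=(1,-1)$ shows that the best constant in (1) is at most $2\theta m\epsilon/\Lambda$ there. For $\theta=1$ this applies to every $b$ in the cube. Thus the constant in (1) is optimal up to the factor 16.

Now take the direct sum of $k$ copies of this problem. The numbers $m,L,\Lambda$ do not change. The right-hand sides at which the best constant exceeds $2\theta m\epsilon/\Lambda$ have relative volume at most $(1-\theta)^k$. Since $\theta$ is arbitrary, a random right-hand side gives no bound independent of the size.

## 3. Proof of Theorem 2.1

For $\lambda\in\mathbb R_+^I$ put

$$\mathcal L_\lambda(x)=f(x)+\sum_{i\in I}\lambda_i(g_i(x)-c_i),\qquad q(\lambda)=\inf\mathcal L_\lambda .$$

The function $\mathcal L_\lambda$ is proper, lower semicontinuous and strongly convex. Hence it is bounded below and its minimizing sequences are Cauchy. It therefore has a minimizer $x_\lambda$, and

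$$\mathcal L_\lambda(x)\ge q(\lambda)+\tfrac m2\|x-x_\lambda\|^2 . \tag{3}$$

The function $q$ is upper semicontinuous, and $q\le v(c)$.

Set $\tau=m\epsilon/(4L^2)$. Define a concave function $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and

$$\psi'(t)=\frac\epsilon4\Big[1+\Big(1-\frac t\tau\Big)_++\Big(1-\frac t{2\Lambda}\Big)_+\Big]\in\Big[\frac\epsilon4,\frac{3\epsilon}4\Big].$$

Since $\psi(t)\ge\epsilon t/4$, the function $q(\lambda)-\sum_i\psi(\lambda_i)$ attains its maximum on $\mathbb R^I_+$. Fix a maximizer $\lambda$, and put $\bar x=x_\lambda$ and $J=\{i:\lambda_i>0\}$.

Let $\mu\in\mathbb R^I$ satisfy $\mu_i\ge0$ for $i\notin J$, and let $G>\|\sum_i\mu_ig_i'(\bar x)\|$. By (A2) and (3) there is $r>0$ such that, for $\|h\|\le r$ and small $t>0$,

$$\mathcal L_{\lambda+t\mu}(\bar x+h)-\mathcal L_{\lambda+t\mu}(\bar x)\ge\tfrac m2\|h\|^2-tG\|h\|\ge-\frac{t^2G^2}{2m}.$$

For small $t$ the left-hand side is convex in $h$ and positive when $\|h\|=r$. Hence it is positive when $\|h\|>r$. Together with the choice of $\lambda$ this gives, for small $t>0$,

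$$\sum_i\big[\psi(\lambda_i+t\mu_i)-\psi(\lambda_i)\big]\ge q(\lambda+t\mu)-q(\lambda)\ge t\sum_i\mu_i(g_i(\bar x)-c_i)-\frac{t^2G^2}{2m}. \tag{4}$$

Take $\mu=e_i$, and also $\mu=-e_i$ if $i\in J$. We obtain $g_i(\bar x)-c_i\le\psi'(\lambda_i)$, with equality for $i\in J$. Define

$$b_i=c_i+\psi'(\lambda_i)\quad(i\in J),\qquad b_i=c_i+\epsilon\quad(i\notin J).$$

Then $b\in Q(c,\epsilon)$, the active set at $\bar x$ is $J$, and the other constraints have slack at least $\epsilon/4$. Inequality (3) becomes (2). Thus $\bar x$ is the unique solution of $P(f,b)$, and $f(\bar x)\le v(c)$.

Let $i\in J$. The vector $b'=b-(\epsilon/4)e_i$ belongs to $Q(c,\epsilon)$. By (2) and the exactness of $\Lambda$ for $P(f,b')$,

$$f(\bar x)+\lambda_i\epsilon/4\le v(b')\le f(\bar x)+\Lambda\epsilon/4 .$$

Hence $\lambda_i\le\Lambda$.

Finally, let $\mu$ be supported in $J$. Add the inequalities (4) for $\mu$ and $-\mu$, and divide by $t^2$. Since $0<\lambda_i<2\Lambda$ on $J$, the definition of $\psi$ yields

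$$\Big\|\sum_{i\in J}\mu_ig_i'(\bar x)\Big\|^2\ge\frac{m\epsilon}{8\Lambda}\sum_{i\in J}\mu_i^2+L^2\sum_{i\in J,\ \lambda_i<\tau}\mu_i^2 .$$

This proves (1). With $\mu=e_i$ and (A3), it also excludes $\lambda_i<\tau$ for $i\in J$. Theorem 2.1 is proved.

## 4. An extension to nonconvex problems with local coupling

Fix real numbers $d,N,L\ge1$. Let $V$ and $I$ be disjoint finite sets which index the variables and the constraints, and let $X=\mathbb R^V$. Suppose that $Z=V\cup I$ carries a pseudometric $\rho$ such that

$$\#\{j\in Z:\ \rho(o,j)\le r\}\le Nr^d\quad\text{for all }o\in Z,\ r\ge1. \tag{5}$$

Write $j\sim k$ if $\rho(j,k)\le1$. A function on $X$ is *local at* $j\in Z$ if it depends only on the variables $x_u$ with $u\sim j$.

We write $P(f,c)\in\mathcal P(d,N,L)$ if $f=\sum_{u\in V}f_u$ and the following assumptions hold.

(B1) Each $f_u$ is local at $u$, and each $g_i$ is local at $i$.

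(B2) These functions are of class $C^2$, and their partial derivatives of orders one and two are bounded by $L$ in absolute value.

Distinct indices may be at distance zero. Thus, after rescaling the distance, this setting includes finite-range problems on finite subsets of $\mathbb Z^d$ with a bounded number of variables and constraints at each site.

Let $\bar x$ be a global solution of $P(f,c)$ with active set $J$, and let $\delta>0$. We call $\bar x$ *$\delta$-nondegenerate* if there are multipliers $\lambda_i$ with $\nabla f(\bar x)+\sum_{i\in J}\lambda_i\nabla g_i(\bar x)=0$ and the following conditions hold.

(R1) $\|\sum_{i\in J}\mu_i\nabla g_i(\bar x)\|_2\ge\delta\|\mu\|_2$ for all $\mu\in\mathbb R^J$.

(R2) $\delta\le\lambda_i\le1/\delta$ for $i\in J$, and $g_i(\bar x)\le c_i-\delta$ for $i\notin J$.

(R3) All eigenvalues of the Hessian of $f+\sum_{i\in J}\lambda_ig_i$ at $\bar x$ are at least $\delta$.

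Let $k$ be a $C^1$ function of one or several variables, and let $0<\alpha\le1$. We denote by $[k]_\alpha$ the least number $C$ such that

$$|\partial_uk(x)|\le C,\qquad|\partial_uk(x)-\partial_uk(y)|\le C\|x-y\|_\infty^\alpha\quad\text{for all }u,x,y .$$

**Theorem 4.1.** *Let $0<\alpha<1$, $\alpha(d-1)\le1$, $\Lambda\ge1$ and $\epsilon\in(0,1]$. There are $\delta,\Lambda_0>0$, depending only on $d,N,L,\alpha,\Lambda,\epsilon$, with the following property.*

*Let $P(f,c)\in\mathcal P(d,N,L)$ have a solution $\bar x$, and let $\Lambda$ be exact for it. Then there are $b\in Q(c,\epsilon)$ and $C^2$ functions $p_u:\mathbb R\to\mathbb R$, $u\in V$, satisfying*

$$p_u(\bar x_u)=0,\qquad[p_u]_\alpha\le\epsilon,\qquad0\le p_u''\le1/\delta,$$

*such that the following assertions hold for $\tilde f(x)=f(x)+\sum_up_u(x_u)$.*

*(a) The point $\bar x$ is the unique solution of $P(\tilde f,b)$, and it is $\delta$-nondegenerate.*

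*(b) For each $j\in Z$ let $k_j$ be local at $j$ and $\delta$-Lipschitz for $\|\cdot\|_1$, with $|k_j(\bar x)|\le\delta$. Put $\hat f=\tilde f+\sum_{u\in V}k_u$ and $\hat g_i=g_i+k_i$. Then for every $x\in X$ there is $y\in X$ such that $\hat g_i(y)\le b_i$ for all $i\in I$ and*

$$\hat f(y)+\delta\|y-x\|_1\le\hat f(x)+\Lambda_0\sum_{i\in I}(\hat g_i(x)-b_i)_+ . \tag{6}$$

In (b) all terms may be perturbed simultaneously, and the $k_j$ need be neither smooth nor convex. Constant functions $k_i$ represent changes of the right-hand side.

Inequality (6) gives the generalized exact penalty property with a linear modulus. Indeed, suppose that $x$ minimizes the perturbed penalized function up to an error $t$, for some coefficient at least $\Lambda_0$. Then $y$ solves the perturbed constrained problem up to the error $t$, and $\|y-x\|_1\le t/\delta$.

The functions $p_u$ may have large second derivatives, so (R3) by itself is easy to arrange. The substance of (a) is that (R1) and (R2) hold at a global solution.

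Exactness can be replaced by the assumption that a single violated constraint can be repaired at a bounded price. Put $r_i(x)=(g_i(x)-c_i)_+$.

**Corollary 4.2.** *Let $\alpha,\epsilon$ be as in Theorem 4.1, and let $M\ge1$. Let $P(f,c)\in\mathcal P(d,N,L)$ have a nonempty bounded feasible set. Assume that for each $x\in X$ and $i\in I$ there is $y\in X$ with*

$$r_i(y)=0,\qquad r_k(y)\le r_k(x)\quad(k\ne i),\qquad\|y-x\|_1\le M(1+r_i(x)). \tag{7}$$

*Then the conclusions of Theorem 4.1 hold for some $\bar x\in X$ and some $b\in Q(c,2\epsilon)$, with constants depending only on $d,N,L,\alpha,M,\epsilon$.*

*Proof.* We shift the right-hand side in the manner of Everett [9]. Put $\Lambda=NLM(1+1/\epsilon)$.

The function $f$ is $NL$-Lipschitz for $\|\cdot\|_1$. Repeated use of (7) shows that the distance from $x$ to the feasible set is at most $M(\#I+\sum_ir_i(x))$. Hence $f+\Lambda\sum_ir_i$ is coercive and has a minimizer $\bar x$. By (7),

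$$\Lambda r_i(\bar x)\le NLM(1+r_i(\bar x)),$$

so $r_i(\bar x)\le\epsilon$.

Put $c_i'=c_i+r_i(\bar x)$. Then $(g_i(x)-c_i')_+\ge r_i(x)-r_i(\bar x)$ for all $x$. It follows that $\bar x$ solves $P(f,c')$ and that $\Lambda$ is exact for this problem. Apply Theorem 4.1. $\square$

**Example 4.3.** Let $g_i(x)=\sum_{u\in S_i}w_{iu}(x_u)$, where the sets $S_i\subset\{u\in V:u\sim i\}$ cover $V$. Assume (B2), and let

$$w_{iu}(0)=0,\qquad w_{iu}(t)\ge(|t|-1)_+,\qquad0\le c_i\le1 .$$

Setting the variables in $S_i$ to zero gives (7) with $M=N+1$. Thus Corollary 4.2 applies to these nonconvex resource constraints with any objective satisfying (B1) and (B2).

The next theorem shows that the restriction on $\alpha$ is necessary.

**Theorem 4.4.** *Let $d\ge3$ be an integer, and let $1/(d-1)<\alpha\le1$. There are $N,L\ge1$ and $\epsilon>0$ such that, for every natural number $\ell$, some problem $P(f,0)\in\mathcal P(d,N,L)$ has the following properties.*

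*(a) It has a solution, and $\Lambda=1$ is exact for it.*

*(b) Let $\|b\|_\infty\le\epsilon$, and for each $u\in V$ let $k_u$ be local at $u$ with $[k_u]_\alpha\le\epsilon$. Then $P(f+\sum_uk_u,b)$ has a solution, and (R1) fails at each of its solutions whenever $\delta^2>2d/\ell$.*

For integers $d\ge3$, Theorems 4.1 and 4.4 determine the admissible exponents in $(0,1]$ completely. The case $d\le2$, $\alpha=1$ is not decided here.

## 5. Proof of Theorem 4.1

Constants in this section may depend on $d,N,L,\alpha,\epsilon$ and on the parameters indicated, but not on the particular problem.

Let $A=(\partial_ug_i(\bar x))_{i\in I,\,u\in V}$. Its entries vanish unless $i\sim u$. By (5), the norms of $A$ and $A^T$ on $\ell_1$, $\ell_2$ and $\ell_\infty$ are at most $NL$.

For $o\in Z$ and $R\ge1$ consider the weights $\chi_j=\exp(-\rho(o,j)/R)$. There is $C_0=C_0(d,N)$ such that

$$\sum_{j\in Z}\chi_j\le C_0R^d,\qquad|\chi_j-\chi_k|\le2\chi_j/R\quad\text{if }j\sim k. \tag{8}$$

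We shall change the multipliers in two stages. The first stage does not increase them, and it provides a bound for all multipliers which can occur later. The second stage produces linear independence. This order is needed because the admissible size of the second perturbation depends on that bound.

**Lemma 5.1.** *For $B\ge1$ and $\eta>0$ there is $K=K(B,\eta)>0$ such that the following holds with $\phi(t)=K(|t|-\eta/2)_+^3$.*

*Let $T\subset[0,B]^I$ be a product of closed intervals, let $\lambda\in T$, and let $\psi$ be a $C^1$ function with $|\psi'|\le B$ on $[0,B]$. If $\nu$ minimizes*

$$\sum_{i\in I}\psi(\nu_i)+\sum_{u\in V}\phi\big((A^T(\nu-\lambda))_u\big) \tag{9}$$

*on $T$, then $\|A^T(\nu-\lambda)\|_\infty\le\eta$.*

*Proof.* Put $a=A^T(\nu-\lambda)$. Fix $o\in V$ and take $R=\max\{1,4NLB/\eta\}$. The vector $w$ with $w_i=\chi_i(\lambda_i-\nu_i)$ is a feasible direction at $\nu$. By (8),

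$$|(A^Tw)_u+\chi_ua_u|\le2NLB\chi_u/R\le\eta\chi_u/2 .$$

The derivative of (9) in the direction $w$ is nonnegative. Hence

$$0\le B^2C_0R^d-\sum_u\chi_u|\phi'(a_u)|\,(|a_u|-\eta/2)=B^2C_0R^d-3\sum_u\chi_u\phi(a_u).$$

In particular, $\phi(a_o)\le B^2C_0R^d$. The choice $K=B^2C_0R^d(2/\eta)^3$ gives $|a_o|\le\eta$. $\square$

**Lemma 5.2.** *For $\Lambda\ge1$ and $\eta>0$ there is $B_1=B_1(\Lambda,\eta)\ge1$ with the following property. For each $\lambda\in[0,\Lambda]^I$ there is $\nu$ such that $0\le\nu\le\lambda$, $\|A^T(\nu-\lambda)\|_\infty\le\eta$, and*

$$\|\mu\|_\infty\le B_1\|A^T\mu\|_\infty\quad\text{whenever }\mu\ge0,\ \operatorname{supp}\mu\subset\operatorname{supp}\nu. \tag{10}$$

*Proof.* Apply Lemma 5.1 with $B=\Lambda$, $T=\prod_i[0,\lambda_i]$ and $\psi(t)=t$. Let $\nu$ be a minimizer, and put $\xi_u=\phi'((A^T(\nu-\lambda))_u)$. Then $\|\xi\|_\infty\le D:=K\eta^2$. A positive coordinate of $\nu$ can be decreased, so

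$$(A\xi)_i\le-1\quad\text{for }i\in\operatorname{supp}\nu .$$

Fix $o\in I$, take $R=\max\{1,4NLD\}$, and put $\zeta_u=\chi_u\xi_u$. By (8), $(A\zeta)_i\le-\chi_i/2$ on $\operatorname{supp}\nu$. For $\mu$ as in (10) it follows that

$$\mu_o/2\le-\langle A^T\mu,\zeta\rangle\le DC_0R^d\|A^T\mu\|_\infty .\qquad\square$$

**Lemma 5.3.** *For $B\ge1$ and $\eta\in(0,1]$ there is $\sigma=\sigma(B,\eta)\in(0,1]$ with the following property. Let $\lambda\in\mathbb R^I_+$, and suppose that*

$$\|\mu\|_\infty\le B\quad\text{whenever }\mu\ge0,\ \operatorname{supp}\mu\subset\operatorname{supp}\lambda,\ \|A^T(\mu-\lambda)\|_\infty\le1. \tag{11}$$

*Then there is $\nu$ with support $J\subset\operatorname{supp}\lambda$ such that $\|A^T(\nu-\lambda)\|_\infty\le2\eta$, $\sigma\le\nu_i\le B+1$ on $J$, and*

$$\|A^T\mu\|_2\ge\sigma\|\mu\|_2\quad\text{for all }\mu\in\mathbb R^I\text{ supported in }J. \tag{12}$$

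*Proof.* Let $T$ consist of the vectors in $[0,B+1]^I$ supported in $\operatorname{supp}\lambda$. By (11), $\lambda\in T$. Apply Lemma 5.1 with $B+1$ in place of $B$ and with $\psi(t)=-t^2/2$. Let $\nu^0$ be a minimizer, and let $J$ be its support.

By (11), $\|\nu^0\|_\infty\le B$. Thus the coordinates in $J$ can be varied in both directions. We have $\phi''\le3K\eta$ on $[-\eta,\eta]$, so the second-order necessary condition gives

$$3K\eta\|A^T\mu\|_2^2\ge\|\mu\|_2^2\quad\text{for }\mu\text{ supported in }J .$$

Obtain $\nu$ by adding $\eta/(NL)$ to each positive coordinate of $\nu^0$. The lemma holds with $\sigma=\min\{(3K\eta)^{-1/2},\eta/(NL)\}$. $\square$

The next lemma controls global minimizers. It is the only place where $\alpha(d-1)\le1$ is used. Put

$$W(t)=\min\{|t|^{1+\alpha},|t|\}.$$

**Lemma 5.4.** *For $B\ge1$ and $\kappa,r>0$ there is $\eta=\eta(B,\kappa,r)>0$ with the following property. Let $\Phi=\sum_{j\in Z}\Phi_j$ and $\Psi=\sum_{j\in Z}\Psi_j$, where $\Phi_j$ and $\Psi_j$ are continuous and local at $j$. Assume that each $\Phi_j$ is $B$-Lipschitz for $\|\cdot\|_1$ and that, for all $h\in X$ and $j\in Z$,*

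$$\Phi(\bar x+h)\ge\Phi(\bar x)+\kappa\sum_uW(h_u),\qquad|\Psi_j(\bar x+h)|\le\eta\Big(1+\sum_{u\sim j}|h_u|\Big). \tag{13}$$

*Then $\Phi+\Psi$ is coercive. Moreover, $\|y-\bar x\|_\infty\le r$ for every $y$ satisfying*

$$(\Phi+\Psi)(y)\le(\Phi+\Psi)(z)+\eta\|z-y\|_1\quad\text{for all }z\in X. \tag{14}$$

*Proof.* Since $W(t)\ge|t|-1$, coercivity holds as soon as $N\eta<\kappa$.

Let $y=\bar x+h$ satisfy (14), and set $h_j=0$ for $j\in I$. Fix $o\in V$ and write $\rho_j=\rho(o,j)$. For $s\ge0$ let $h^s$ agree with $h$ where $\rho_u\le s$ and vanish elsewhere. Consider

$$\Phi_j(y)-\Phi_j(y-h^s)-\Phi_j(\bar x+h^s)+\Phi_j(\bar x).$$

This expression is zero if all variables $u\sim j$ satisfy $\rho_u\le s$. Otherwise all of them satisfy $\rho_u>s-2$, and its absolute value is at most $2B\sum_{u\sim j}|h^s_u|$. By (13),

$$\Phi(y)-\Phi(y-h^s)\ge\kappa\sum_{\rho_u\le s}W(h_u)-2BN\sum_{s-2<\rho_u\le s}|h_u| .$$

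Also, $\Psi_j(y-h^s)=\Psi_j(y)$ unless $\rho_j\le s+1$. Taking $z=y-h^s$ in (14) and using (13), we get

$$\kappa\sum_{\rho_u\le s}W(h_u)\le2BN\sum_{s-2<\rho_u\le s}|h_u|+3N\eta\sum_{j\in Z,\ \rho_j\le s+2}(1+|h_j|). \tag{15}$$

Let $0<\gamma\le1/2$ and $R\ge2$. Put $\zeta(s)=(1+s)^{-\gamma}e^{-s/R}$ and $\zeta_j=\zeta(\rho_j)$. Then

$$\zeta(s)-\zeta(s+2)\le2\zeta(s)\Big(\frac\gamma{1+s}+\frac1R\Big),\qquad\zeta((s-2)_+)\le5\zeta(s).$$

Integrating (15) against $-\zeta'(s)\,ds$ over $[0,\infty)$ gives

$$\kappa\sum_u\zeta_uW(h_u)\le\sum_u\zeta_u\theta_u|h_u|+15N\eta\sum_j\zeta_j,$$

where

$$\theta_u=4BN\Big(\frac\gamma{1+\rho_u}+\frac1R\Big)+15N\eta .$$

Take $\gamma$, $1/R$ and $\eta\le1$ so small that all $\theta_u\le\kappa/2$. Put $q=1+1/\alpha$, so that $q\ge d$. By considering whether $|t|$ exceeds $(2\theta_u/\kappa)^{1/\alpha}$, we see that

$$\theta_u|t|\le\tfrac\kappa2W(t)+(2/\kappa)^{1/\alpha}\theta_u^q .$$

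Since $\zeta_o=1$, it follows that

$$\tfrac\kappa2W(h_o)\le(2/\kappa)^{1/\alpha}\sum_u\zeta_u\theta_u^q+15N\eta\sum_j\zeta_j. \tag{16}$$

By (5), at most $N2^{(k+1)d}$ indices satisfy $2^k\le1+\rho_j<2^{k+1}$. Summing over $k\ge0$ and using $q\ge d$, we obtain

$$\sum_j\zeta_j(1+\rho_j)^{-q}\le C/\gamma,\qquad\sum_j\zeta_j\le CR^{d-\gamma},$$

with $C=C(d,N)$. Thus the right-hand side of (16) is at most

$$C'\big(\gamma^{q-1}+R^{-\gamma}+\eta R^d\big),$$

where $C'$ does not depend on $\gamma,R,\eta$. Choose first $\gamma$, then $R$, and then $\eta$ so that this number is at most $\kappa W(r)/2$. Then $|h_o|\le r$. $\square$

We now define the functions from which the $p_u$ are built. Put $\epsilon_0=\epsilon/5$. For $\omega\in[0,1]$ let $H_\omega$ be the even $C^1$ function with $H_\omega(0)=H_\omega'(0)=0$ and

$$H_\omega''(t)=\tfrac12\alpha\epsilon_0(|t|+\omega)^{\alpha-1}(1-|t|)_+\qquad(t\ne0).$$

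It is convex, and it is of class $C^2$ if $\omega>0$. Integration shows that, for some $\kappa=\kappa(\alpha,\epsilon)>0$,

$$[H_\omega]_\alpha\le\epsilon_0,\qquad H_0\ge\kappa W,\qquad\lim_{\omega\to0}\ \sup_t|H_\omega'(t)-H_0'(t)|=0. \tag{17}$$

In addition,

$$H_\omega''\ge\tfrac14\alpha\epsilon_0(2r)^{\alpha-1}\ \text{ on }[-r,r]\quad\text{if }0<\omega\le r\le1/2. \tag{18}$$

**Lemma 5.5.** *For $L'\ge L$ and $B\ge1$ there are $\eta\in(0,\epsilon_0]$ and $\omega\in(0,1]$ with the following property.*

*Let $\bar x$ solve $P(f,c)\in\mathcal P(d,N,L')$, and let $B$ be exact for this problem. Let $\nu\in[0,B]^I$ be supported in the active set, and suppose that $a=-\nabla f(\bar x)-A^T\nu$ satisfies $\|a\|_\infty\le\eta$. Define*

$$f^*(\bar x+h)=f(\bar x+h)+\sum_u\big(a_uh_u+H_\omega(h_u)\big),\qquad c_i^*=\begin{cases}c_i,&\nu_i>0,\\ c_i+\eta,&\nu_i=0.\end{cases}$$

*Then $\bar x$ is the unique solution of $P(f^*,c^*)$, and $B$ is exact for this problem. The active set is $\operatorname{supp}\nu$, the vector $\nu$ is a multiplier, and (R3) holds with $\delta=1$.*

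*Proof.* The Hessian of $f+\sum_i\nu_ig_i$ has norm at most $N^2L'B$ everywhere. Since $\alpha<1$, we can choose $r\in(0,1/2]$ so that the lower bound in (18) is at least $N^2L'B+1$. Put

$$\Phi(x)=f(x)+\sum_uH_0(x_u-\bar x_u)+B\sum_i(g_i(x)-c_i)_+ .$$

Its local terms are $(L'B+1)$-Lipschitz. By exactness and (17), it satisfies the first inequality in (13).

Let $\eta'=\eta(L'B+1,\kappa,r)$ be given by Lemma 5.4. Set $\eta=\min\{\epsilon_0,\eta'/(2B)\}$, and choose $\omega\in(0,r]$ with $|H_\omega'-H_0'|\le\eta'/2$. The function

$$F=f^*+B\sum_i(g_i-c_i^*)_+$$

then has the form $\Phi+\Psi$, where $|\Psi_u(\bar x+h)|\le\eta'|h_u|$ for $u\in V$ and $|\Psi_i|\le\eta'$ for $i\in I$. By Lemma 5.4, $F$ attains its minimum, and all its minimizers lie in the cube $\|x-\bar x\|_\infty\le r$.

Put $\mathcal L=f^*+\sum_i\nu_i(g_i-c_i)$. We have $F\ge\mathcal L$, $F(\bar x)=\mathcal L(\bar x)$ and $\nabla\mathcal L(\bar x)=0$. By the choice of $r$, the eigenvalues of the Hessian of $\mathcal L$ are at least 1 on the cube. Hence $\bar x$ is the only minimizer of $F$. All assertions follow. $\square$

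We can now prove the theorem.

*Step 1: a bound for the multipliers.* The point $\bar x$ minimizes $f+\Lambda\sum_i(g_i-c_i)_+$. The directional derivative of this function at $\bar x$ is convex and nonnegative, so zero belongs to its subdifferential at the origin. Thus there is $\lambda\in[0,\Lambda]^I$, supported in the active set, with $\nabla f(\bar x)+A^T\lambda=0$.

Take $\eta_1,\omega_1$ from Lemma 5.5 with $L'=L$ and $B=\Lambda$. Lemma 5.2, with $\eta=\eta_1$, gives $B_1$ and a vector $\nu^1$. Lemma 5.5 applied to $\nu^1$ gives a problem $P(f^1,c^1)$ with solution $\bar x$, multiplier $\nu^1$ and exact coefficient $\Lambda$. This problem belongs to $\mathcal P(d,N,L_1)$, where $L_1=L+1+H_{\omega_1}''(0)$.

*Step 2: linear independence.* By (10), the vector $\nu^1$ satisfies (11) with $B=B_2:=B_1(NL\Lambda+1)$. Put

$$\Lambda_0=B_2+2 .$$

Since $\Lambda_0\ge\Lambda$, this coefficient is exact for $P(f^1,c^1)$.

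Take $\eta_2,\omega_2$ from Lemma 5.5 with $L'=L_1$ and $B=\Lambda_0$. Apply Lemma 5.3 to $\nu^1$ with $\eta=\eta_2/2$. We obtain $\sigma$ and a vector $\nu$ whose support $J$ satisfies (12).

Lemma 5.5 applied to $\nu$ gives a problem $P(f^2,b)\in\mathcal P(d,N,L_2)$, where $L_2=L_1+1+H_{\omega_2}''(0)$. Its unique solution is $\bar x$, the coefficient $\Lambda_0$ is exact, and (R3) holds with the multiplier $\nu$ and $\delta=1$. Moreover, $b\in Q(c,\epsilon)$ and

$$\sigma\le\nu_i\le\Lambda_0-1\quad(i\in J),\qquad g_i(\bar x)\le b_i-\eta_2\quad(i\notin J). \tag{19}$$

Define

$$\tilde f(x)=f^2(x)+\sum_uH_{\omega_3}(x_u-\bar x_u),$$

where $\omega_3>0$ will be fixed in Step 4. Then $\tilde f-f=\sum_up_u(x_u)$. Each $p_u$ is the sum of three translated functions $H_\omega$ and two affine functions with slopes at most $\epsilon_0$ in absolute value. So $[p_u]_\alpha\le\epsilon$. Once $\omega_3$ is fixed, assertion (a) and the bound for $p_u''$ hold for all sufficiently small $\delta$.

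*Step 3: correcting one constraint.* There is a constant $M=M(\sigma)$ such that, for each $i\in J$, some $\xi\in X$ satisfies

$$(A\xi)_i=-1,\qquad(A\xi)_k=0\quad(k\in J\setminus\{i\}),\qquad\|\xi\|_1\le M. \tag{20}$$

To see this, let $A_J$ consist of the rows of $A$ in $J$, and put $T=\mathrm{Id}-(NL)^{-2}A_JA_J^T$. By (12), the Euclidean operator norm of $T$ is at most $\beta:=1-\sigma^2/(NL)^2<1$. Take

$$\xi=-A_J^T(A_JA_J^T)^{-1}e_i=-(NL)^{-2}A_J^T\sum_{n\ge0}T^ne_i .$$

The vector $T^ne_i$ is supported within distance $2n$ of $i$. Hence

$$\|T^ne_i\|_1\le\big(N(2n+1)^d\big)^{1/2}\beta^n,$$

and (20) follows.

*Step 4: stability.* Choose $r\in(0,1]$ such that

$$NLr\le\eta_2/3,\qquad M\big(N^2L_2r+r^\alpha+\Lambda_0N^2Lr\big)\le1/3. \tag{21}$$

Let $\eta'=\eta(L_2\Lambda_0+1,\kappa,r)$ be given by Lemma 5.4. Fix $\omega_3>0$ with $|H_{\omega_3}'-H_0'|\le\eta'/2$. Take $\delta$ as small as required in Step 2, and also such that

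$$\Lambda_0\delta\le\eta'/2,\qquad(N+1)\delta\le\eta_2/3,\qquad(\Lambda_0N+1)M\delta\le1/3. \tag{22}$$

Let the $k_j$ be as in (b). Put

$$\hat F=\hat f+\Lambda_0\sum_i(\hat g_i-b_i)_+,\qquad\Phi(x)=f^2(x)+\sum_uH_0(x_u-\bar x_u)+\Lambda_0\sum_i(g_i(x)-b_i)_+ .$$

Lemma 5.4 applies to $\Phi$ and $\Psi=\hat F-\Phi$, with the constant $\eta'$. In particular, $\hat F$ is coercive.

Given $x$, let $y$ minimize $\hat F+\delta\|\cdot-x\|_1$. As in Ekeland's principle [8],

$$\hat F(y)+\delta\|y-x\|_1\le\hat F(x),\qquad\hat F(y)\le\hat F(z)+\delta\|z-y\|_1\quad\text{for all }z. \tag{23}$$

By Lemma 5.4, $\|y-\bar x\|_\infty\le r$. Then (19), (21) and (22) give $\hat g_k(y)<b_k$ for $k\notin J$.

Suppose that $\hat g_i(y)>b_i$ for some $i\in J$, and take $\xi$ from (20). We have

$$\langle\nabla\tilde f(\bar x),\xi\rangle=-\langle\nu,A\xi\rangle=\nu_i\le\Lambda_0-1 .$$

By the bounds on the second derivatives and by (17),

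$$\|\nabla\tilde f(y)-\nabla\tilde f(\bar x)\|_\infty\le N^2L_2r+r^\alpha,\qquad\sum_{k\in J}|\langle\nabla g_k(y)-\nabla g_k(\bar x),\xi\rangle|\le N^2LrM .$$

Also, $\sum_{j\in Z}|k_j(y+t\xi)-k_j(y)|\le tN\delta M$ for $t>0$.

Near $y$, the $i$th penalty term equals $\Lambda_0(\hat g_i-b_i)$, and the penalty terms outside $J$ vanish. For the remaining terms we use that $t\mapsto t_+$ is 1-Lipschitz. We obtain

$$\limsup_{t\downarrow0}\frac{\hat F(y+t\xi)-\hat F(y)}t\le-1+M\big(N^2L_2r+r^\alpha+\Lambda_0N^2Lr+\Lambda_0N\delta\big)<-\delta M .$$

This contradicts (23). Hence $y$ is feasible, and the first inequality in (23) is (6). Theorem 4.1 is proved.

## 6. Proof of Theorem 4.4

Let $\Omega=\{1,\dots,\ell\}^d$. Let $E$ be the set of edges of $\mathbb Z^d$ with at least one endpoint in $\Omega$, oriented in the positive coordinate directions. The variables are $x_e$ for $e\in E$ and $z_v$ for $v\in\Omega$. Denote by $(Dx)_v$ the outflow of $x$ at $v\in\Omega$ minus its inflow.

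Fix a smooth nondecreasing function $S$ such that $S=0$ on $[-1/4,1/4]$ and $S(t+1)=S(t)+1$. For a number $\beta\in(0,1/2)$ to be chosen, put $\epsilon=\beta^2$ and

$$g_v=(Dx)_v-\beta S(z_v),\qquad f=\sum_{e\in E}U(x_e)+\sum_{v\in\Omega}\big(\sin^2(\pi z_v)-g_v\big),$$

where $U(t)=(1+t^2)^{1/2}-1$.

Place $z_v$ and $g_v$ at $v$, place $x_e$ at the midpoint of $e$, and let $\rho$ be the sup-distance. The problem belongs to $\mathcal P(d,N,L)$ with $N,L$ independent of $\ell$ and $\beta$. The origin is feasible, and

$$f+\sum_v(g_v)_+\ge0=f(0).$$

This proves (a).

Let $b$ and $k=\sum_uk_u$ be as in (b). The feasible set is nonempty, since $z_v$ may be taken large. On this set $-g_v\ge|g_v|-2\epsilon$. In addition, $\beta|z_v|\le|g_v|+|(Dx)_v|+\beta$ and $\|Dx\|_1\le2\|x\|_1$. Hence, on the feasible set,

$$f\ge\tfrac13\big(\|x\|_1+\beta\|z\|_1\big)-\mathrm{const}.$$

The function $k$ is $N\epsilon$-Lipschitz for $\|\cdot\|_1$. So the perturbed problem has a solution if $N\beta<1/3$.

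We shall use the flow generated by Pólya's urn; compare [10]. Put $a_n=\binom{n+d-1}{d-1}$. For $y\in\mathbb Z^d_+$ with $\|y\|_1=n$, assign to the edge $(y,y+e_j)$ the value

$$\frac{y_j+1}{(n+d)a_n},$$

and assign zero to all other edges. The outflow at $y$ is $1/a_n$. For $n\ge1$ the inflow is $n/((n+d-1)a_{n-1})=1/a_n$. Thus we have a unit flow from the origin to infinity.

Translate its source to $v\in\Omega$, restrict it to $E$, and call the result $w^v$. There are $a_n$ points on the $n$th level, so

$$Dw^v=e_v,\qquad0\le w^v_e\le1,\qquad\sum_e(w_e^v)^{1+\alpha}\le\sum_{n\ge0}a_n^{-\alpha}<\infty. \tag{24}$$

The last series converges because $\alpha(d-1)>1$.

Let $(x,z)$ be any solution of the perturbed problem, and put $G=\sum_eU(x_e)+k$. The constraints are affine in $x$. Hence there are multipliers $\lambda_v\ge0$, vanishing on the inactive constraints, such that

$$\nabla_xG(x,z)+D^T(\lambda-\mathbf 1)=0 .$$

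By (24), $\langle\nabla_xG(x,z),w^v\rangle=1-\lambda_v$.

Fix $v\in\Omega$ and a number $\zeta$ with $|\zeta-z_v|\le1$. Put $t=\beta(S(\zeta)-S(z_v))$, so that $|t|\le\beta$. Replace $x$ by $x+tw^v$ and $z_v$ by $\zeta$. This leaves the values of all constraints unchanged.

By (24) and locality, the first replacement changes $G$ by $t(1-\lambda_v)$ up to an error of order $\beta^2+\epsilon$, uniformly in $\ell$. The second replacement changes $G$ by at most $N\epsilon$. Global optimality therefore gives

$$0\le t(1-\lambda_v)+\sin^2(\pi\zeta)-\sin^2(\pi z_v)+C\beta^2, \tag{25}$$

where $C$ depends only on $d$ and $\alpha$. Fix $\beta$ so that $C\beta\le1/2$ and $N\beta<1/3$.

Taking $\zeta=z_v\pm1$ in (25) gives $|1-\lambda_v|\le1/2$. Thus every constraint is active.

Next take for $\zeta$ an integer nearest to $z_v$. Then (25) gives $\sin^2(\pi z_v)\le\beta<1/2$. Hence $z_v$ is at distance less than $1/4$ from an integer, and $S'(z_v)=0$.

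Consequently, the Jacobian of the active constraints is $(D,0)$. For $\mu=\mathbf 1$, the vector $D^T\mu$ equals $\pm1$ on the $2d\ell^{d-1}$ edges joining $\Omega$ to its complement, and it vanishes elsewhere. Therefore

$$\Big\|\sum_v\mu_v\nabla g_v(x,z)\Big\|_2^2=\frac{2d}\ell\,\|\mu\|_2^2 .$$

Condition (R1) fails whenever $\delta^2>2d/\ell$. Theorem 4.4 is proved.
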